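# A necessary and sufficient condition for the invariant measure of an orthogonally reflected random walk to be a sum of geometric terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minors of the invariant measure $m(i,j)$ of a non-singular ergodic random walk with small steps in the quarter-plane. For orthogonal reflection, we prove that $m$ is a finite or infinite sum of geometric terms, outside a finite set of states, if and only if $m$ is reverse regular of all orders. This means that every $l\times l$ minor is zero or has sign $(-1)^{l(l-1)/2}$. We rewrite these signed sums as explicit mixtures, with positive weights, of laws of sums of independent geometric and zero-modified geometric variables. The results apply to the $2\times2$ switch. For other homogeneous boundary transitions, under negative drifts and a mild condition on the steps, reverse regularity still forces a rational generating function or the absence of steps to the north, northeast and east. In that generality a sum of geometric terms need not be reverse regular.

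## 1 Introduction

A product-form invariant measure can be recognized without knowing the random walk behind it: all its $2\times2$ minors vanish. The next class of tractable invariant measures consists of the sums of geometric terms

$$m(i,j)=\sum_{(\rho,\sigma)\in\Gamma}\alpha(\rho,\sigma)\rho^i\sigma^j,\qquad \Gamma\subset(0,1)^2. \tag{1}$$

Chen, Boucherie and Goseling [1, 2] found necessary conditions for such a sum to be invariant. Under their assumptions the terms lie on an algebraic curve and are coupled in pairs, an infinite sum excludes steps to the north, northeast and east, and a sum of several terms has a negative coefficient.

Because of the negative coefficients, (1) is not a mixture, and it reveals little about how the coordinates depend on each other. We ask whether some dependence property is to sums of geometric terms what independence is to a single term.

We answer this for walks that move from $(i,j)$ to $((i+s)^+,(j+t)^+)$ with probability $p_{s,t}$. The $2\times2$ switch, which is the example in [1], is of this kind. The property is *reverse regularity*: every $l\times l$ minor of $m$ is zero or has sign $(-1)^{l(l-1)/2}$. The case $l=2$ is negative likelihood ratio dependence. Under the assumptions of Section 2 we prove the following.

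1. With orthogonal reflection, $m$ has form (1) outside a finite set of states if and only if it is reverse regular.
2. In that case $m$ is an explicit mixture of product measures with positive weights. Each factor is the law of a sum of independent geometric and zero-modified geometric variables.
3. With any homogeneous boundary transitions, if $m$ is reverse regular and the walk has a step to the north, northeast or east, then $m$ has a rational generating function and finite rank.

The signed series themselves are known. They come from the compensation approach of Adan, Wessels and Zijm [4], applied to the switch by Boxma and Van Houtum [5], and they are a form of the reflection principle [16]. Finite sums are studied in [2, 3, 6]. Section 4.1 rederives this material in the form we need. We are not aware of earlier results on the signs of all minors.

The closest results on positive representations concern one-dimensional laws. Dieker and Moriarty [8] use convolutions of exponentials on the boundary to show that their sum-of-exponential densities for reflected Brownian motion have constant sign. Franceschi, Ichiba, Karatzas and Raschel [9] identify the boundary densities of a degenerate reflected Brownian motion as infinite convolutions of exponentials. Cohen [7] describes generating functions for the switch by their zeros and poles. Our formula also uses a chain of zeros and a chain of poles, and it represents the joint law.

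That signs of minors can force an explicit formula is familiar from the classification of totally positive sequences [14]. Simon [15] found a family of Cauchy kernels that is totally positive only at a discrete set of angles, which resembles our dichotomy. Neither result is used here.

Section 2 fixes the model, and Section 3 develops the geometry of the curve. The results are proved in Section 4. Section 5 treats the switch and a counterexample, and Section 6 concludes.

## 2 Model

We use the homogeneous random walks of [1] on $S=\mathbb N_0^2$. From an interior state the walk $R$ takes the step $(s,t)\in\{-1,0,1\}^2$ with probability $p_{s,t}$. From $(i,0)$, $i>0$, it takes $(s,1)$ with probability $p_{s,1}$ and $(s,0)$ with probability $h_s$. From $(0,j)$, $j>0$, it takes $(1,t)$ with probability $p_{1,t}$ and $(0,t)$ with probability $v_t$. It leaves the origin by $(1,0)$, $(0,1)$, $(1,1)$ with probabilities $h_1$, $v_1$, $p_{1,1}$. Put

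$$\Phi(x,y)=\sum_{s,t}p_{s,t}x^sy^t,\qquad K(x,y)=xy\,(\Phi(x,y)-1),\qquad Q(\rho,\sigma)=\rho^2\sigma^2K(1/\rho,1/\sigma).$$

The drifts are $M_x=\sum s\,p_{s,t}$ and $M_y=\sum t\,p_{s,t}$. We write $m$ for the invariant probability measure, $G(x,y)=\sum m(i,j)x^iy^j$, and $U=(0,1)^2$. We call $R$ *northeast-free* if $p_{0,1}=p_{1,1}=p_{1,0}=0$.

**Definition 1 (Orthogonal reflection).** The walk is *orthogonally reflected* if $h_s=p_{s,0}+p_{s,-1}$ and $v_t=p_{0,t}+p_{-1,t}$ for all $s,t$. Equivalently, it moves from any $(i,j)$ to $((i+s)^+,(j+t)^+)$, where $(s,t)$ has law $p$.

**Definition 2 (Sum of geometric terms).** The measure $m$ is a *sum of geometric terms* if, for some finite or countable $\Gamma\subset U$ and non-zero real coefficients, (1) holds with absolute convergence at all but finitely many states.

The exceptional states are needed: the series for the switch does not converge absolutely at the origin.

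**Definition 3 (Reverse regularity).** A matrix $D$ indexed by $S$ is *reverse regular* if

$$(-1)^{l(l-1)/2}\det\big[D(i_p,j_q)\big]_{p,q=1}^l\ge0$$

for all $l\ge1$, $i_1<\dots<i_l$ and $j_1<\dots<j_l$. This is the property $RR_\infty$ of [11].

*Assumptions:*

1. The walk is irreducible, aperiodic and positive recurrent. It is non-singular: $Q$ is irreducible and has degree two in each variable.
2. We have $M_x<0$ and $M_y<0$. Some step with $s>t$ and some step with $s<t$ have positive probability.

Both are in force throughout. Non-singularity guarantees that $s$ and $t$ each take both values $\pm1$. For orthogonal reflection, Assumption 2 follows from Assumption 1. Indeed, each coordinate is then a birth–death chain, and if all steps had $s\le t$, say, the set $\{i\le j\}$ would be closed.

**Lemma 4.** *Let $R$ be orthogonally reflected. Let $\mu$ be a summable signed measure of total mass one with generating function $G_\mu$, and put $F(i,j)=\sum_{i'<i,\,j'<j}\mu(i',j')$. The following are equivalent:*

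- *$\mu=m$;*
- *$F(i,j)=\sum_{s,t}p_{s,t}F(i-s,j-t)$ for all $i,j\ge1$;*
- *there are power series $w_1,w_2$ such that*

$$\frac{K(x,y)G_\mu(x,y)}{(1-x)(1-y)}=w_1(x)+w_2(y). \tag{2}$$

*Proof.* For $i\ge1$ we have $(i'+s)^+<i$ if and only if $i'<i-s$. So the second statement says that $\mu$ is invariant, which is equivalent to $\mu=m$. The left side of (2) equals $(\Phi-1)\sum F(i,j)x^iy^j$, and the second statement says that its coefficients with $i,j\ge1$ vanish. ∎

## 3 The curve $Q$ and an associated cubic

Let $Q^+$ be the zero set of $Q$ in $(0,\infty)^2$, oriented counterclockwise. In logarithmic coordinates $\Phi$ is strictly convex. Since the drift is non-zero, $Q^+$ is in these coordinates the smooth boundary of a strictly convex set.

That set is unbounded only if some open half-plane through $0$ contains no step. Three consecutive compass directions are then missing, and our assumptions leave only north, northeast and east. Hence $Q^+$ is a compact oval unless $R$ is northeast-free. In the northeast-free case $p_{1,-1},p_{-1,1}>0$, the only recession direction is $(-1,-1)$, and both ends of $Q^+$ tend to the origin.

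Let $\iota_1$ exchange the two points of $Q^+$ with the same $\rho$, and $\iota_2$ the two with the same $\sigma$. Both reverse orientation. They have no common fixed point because $Q^+$ is smooth. So $T=\iota_2\circ\iota_1$ preserves orientation and has no fixed point.

The lines $\rho=1$ and $\sigma=1$ meet $Q^+$ only in $(1,1)$ and

$$A_0=\Big(\frac{\sum_tp_{1,t}}{\sum_tp_{-1,t}},\,1\Big),\qquad A_{-1}=\Big(1,\,\frac{\sum_sp_{s,1}}{\sum_sp_{s,-1}}\Big).$$

We have $TA_{-1}=A_0$. For $k\in\mathbb Z$ put $A_k=T^kA_0=(\rho_k,\sigma_k)$, so that $\iota_1A_k=(\rho_k,\sigma_{k+1})$.

Between $A_{-1}$ and $(1,1)$ we have $\rho>1$, and between $(1,1)$ and $A_0$ we have $\sigma>1$. Let $\gamma$ be the remaining closed arc, from $A_0$ to $A_{-1}$, with the origin added in the northeast-free case. Apart from its ends and the origin, $\gamma$ is $Q^+\cap U$.

**Lemma 5.**

*(a) If $R$ is not northeast-free, every $T$-orbit leaves $U$ in both time directions. Let $n\ge1$ be least with $A_n\notin U$. Then $A_0,\dots,A_{n-1}$ lie in this order on $\gamma$, and $A_n$ lies on the arc $[A_{-1},A_0)$ through $(1,1)$.*

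*(b) If $R$ is northeast-free, then $A_0,A_1,\dots,(0,0),\dots,A_{-2},A_{-1}$ lie in this order on $\gamma$, and $A_k\to(0,0)$ geometrically as $|k|\to\infty$.*

*Proof.* (a) Identify $Q^+$ with $\mathbb R/\mathbb Z$ so that $A_0=0$ and $A_{-1}=\tau\in(0,1)$. Lift $T$ to an increasing map with $T\tau=1$. Then $Tu-u$ is bounded below by a positive constant. Also, $u<\tau$ implies $Tu<1$, and $u>0$ implies $T^{-1}u>\tau-1$. The claims follow.

(b) Now $Q^+$ is an open arc and $T$ moves every point forward, which gives the order and the limits. The lowest-order part of $Q$ at the origin is

$$p_{1,-1}\sigma^2-(1-p_{0,0})\rho\sigma+p_{-1,1}\rho^2 .$$

Negative drift gives $1-p_{0,0}>p_{1,-1}+p_{-1,1}$. So the origin is a double point whose branches have slopes $0<\lambda_-<\lambda_+$. Hence $\sigma_{k+1}/\sigma_k\to\lambda_-/\lambda_+$ and $\sigma_k/\rho_k\to\lambda_+$ as $k\to\infty$. The other end is symmetric. ∎

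**Definition 6 (Terminating walk).** The walk is *terminating* if it is not northeast-free and $A_n=A_{-1}$.

For example, let $p_{1,0}=\lambda$, $p_{-1,1}=\mu$, $p_{0,-1}=\nu$ be the only steps, with $0<\lambda<\mu<\nu$. Then $A_0=(\lambda/\mu,1)$, $A_1=(\lambda/\nu,\lambda/\nu)$ and $A_2=(1,\mu/\nu)=A_{-1}$.

For a terminating walk let $I=\{0\prec1\prec\dots\prec n-1\}$. For a northeast-free walk let

$$I=\{0\prec1\prec2\prec\dots\prec-3\prec-2\}.$$

In the rest of this section $R$ is of one of these two kinds.

We pass to the coordinates $a=\rho/(1-\rho)$ and $b=\sigma/(1-\sigma)$, the means of the corresponding geometric laws. Write $A_k=(a_k,b_k)$, with $b_0=a_{-1}=\infty$. The curve becomes the zero set of

$$C(a,b)=a^2b^2K\big(1+\tfrac1a,1+\tfrac1b\big)=(1+a)^2(1+b)^2\,Q\big(\tfrac a{1+a},\tfrac b{1+b}\big).$$

Since $K(1,1)=0$, this is a cubic. Its homogeneous part of degree three is $ab(M_ya+M_xb)$. The coefficient of $b^2$ in $C$ is $M_x(a-a_0)$, and that of $a^2$ is $M_y(b-b_{-1})$.

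**Lemma 7.**

*(a) There are $\hat a,\hat b\ge0$ such that $C\ge0$ on the lines $a=\hat a$ and $b=\hat b$, and every point of $\gamma$ other than the origin has $a>\hat a$ and $b>\hat b$.*

*(b) There is a point $B=(c_*,d_*)\in[-1,0)^2$ with $C(B)=0$, $\partial_aC(B)\le0$ and $\partial_bC(B)\le0$.*

*Proof.* (a) The coefficient of $\sigma$ in $Q$ is $p_{1,0}-(1-p_{0,0})\rho+p_{-1,0}\rho^2$. It is non-negative at $0$ and negative at $1$. Let $\hat\rho$ be its first zero in $[0,1)$. The coefficients of $1$ and $\sigma^2$ are positive for $\rho>0$. Hence $\rho>\hat\rho$ on $Q^+$, and $Q(\hat\rho,\sigma)\ge0$ for all real $\sigma$. Take $\hat a=\hat\rho/(1-\hat\rho)$, and define $\hat b$ likewise.

(b) Since $K(-1,-1)\le0$, we have $C(-\frac12,-\frac12)\le0$. Let $B$ minimize $a+b$ over $\{C\le0\}\cap[-1,-\frac12]^2$. Since $C(-1,-1)=p_{-1,-1}\ge0$, minimality forces $C(B)=0$. If $c_*>-1$, it also forces $\partial_aC(B)\le0$. If $c_*=-1$, then with $y=1+1/d_*\le0$,

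$$\partial_aC(B)=-d_*^2\big(p_{0,1}y^2-(1-p_{0,0})y+p_{0,-1}\big)\le0.$$

The other derivative is symmetric. ∎

Fix any $B$ as in (b). We project $\gamma$ from $B$. For real $\theta$, and for $A=(a,b)\in\gamma$, put

$$\Lambda_\theta(a,b)=(1-\theta)M_y(a-c_*)-\theta M_x(b-d_*),\qquad \theta(A)=\frac{M_y(a-c_*)}{M_y(a-c_*)+M_x(b-d_*)},$$

with $\theta(A_0)=0$ and $\theta(A_{-1})=1$. Thus $\Lambda_{\theta(A)}=0$ is the line through $B$ and $A$. It is vertical for $A_0$ and horizontal for $A_{-1}$.

**Lemma 8.** *Let $A\in\gamma$. Counted with multiplicity, the zeros of $C$ on the line $\Lambda_{\theta(A)}=0$ are $B$, the point $A$ (omitted if it has an infinite coordinate), and one more point*

$$A'\in[-1,\hat a]\times[-1,\hat b].$$

*The function $\theta$ increases strictly and continuously from $0$ to $1$ along $\gamma$. In the northeast-free case $A'=O(|A|)$ as $A\to(0,0)$.*

*Proof.* Let $A$ be finite. Both coordinates of $A-B$ are positive, so

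$$C\big(B+\lambda(A-B)\big)=-\kappa\,\lambda(\lambda-1)(\lambda-\lambda'),$$

where $-\kappa<0$ is the degree-three part of $C$ evaluated at $A-B$. Differentiating at $\lambda=0$ gives

$$\lambda'=-\nabla C(B)\cdot(A-B)/\kappa\ge0. \tag{3}$$

If $A\ne(0,0)$, the segment from $B$ to $A$ leaves the rectangle at some $\lambda_e\in(0,1)$. There $C\ge0$, so $\lambda'\le\lambda_e$. If $A=(0,0)$, it is a double point, so $A'=A$. By (3), $A'$ is a Lipschitz function of $A$ near the origin, which proves the last claim.

For $A=A_0$, the quadratic $C(c_*,b)$ has positive leading coefficient. It vanishes at $d_*$ with non-positive derivative and is non-negative at $\hat b>d_*$. So its second zero lies in $[d_*,\hat b]$. The case $A=A_{-1}$ is symmetric.

Finally, $\theta$ is continuous. It is injective because no point of $\gamma$ other than the origin lies in the rectangle. ∎

Write

$$A_k'=(c_k,d_k),\qquad\theta_k=\theta(A_k),\qquad L_k=\Lambda_{\theta_k},\qquad\pi_k=\theta_{k+1}-\theta_k.$$

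By Lemmas 5 and 8, the $\pi_k$, $k\in I$, are positive and sum to one. The next identity is an instance of the Cayley–Bacharach theorem. We prove it directly so as to cover coinciding points.

**Lemma 9.** *For $k\in I$,*

$$\pi_k\,C=L_k\cdot(a-c_{k+1})(b-b_{k+1})-L_{k+1}\cdot(a-a_k)(b-d_k). \tag{4}$$

*Proof.* Here $a_k$ and $b_{k+1}$ are finite and $\theta_k<1$. Since $d_k\le\hat b<b_{-1}$, the polynomial $C(a,d_k)$ has degree two. Let $c_k$ and $c$ be its zeros, and put $P=L_k\cdot(a-c)(b-b_{k+1})$.

On the line $b=d_k$, the polynomial $P$ is a constant multiple of $C$. The same holds on $a=a_k$, where both are proportional to $(b-b_k)(b-b_{k+1})$, with the first factor omitted if $k=0$. The two constants agree, because $d_k<b_k,b_{k+1}$ gives $C(a_k,d_k)\ne0$. Call the constant $\delta$. Then

$$P-\delta C=L\cdot(a-a_k)(b-d_k) \tag{5}$$

with $L$ affine. Comparing terms of degree three shows that $L$ has the same linear part as $\Lambda_{\theta_k+\delta}$. We now restrict (5) to three lines and compare zeros with multiplicity.

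On $L_k=0$, the factor $(a-a_k)(b-d_k)$ accounts for the zeros of $C$ at $A_k'$ and, if it is finite, at $A_k$. So $L(B)=0$ and $L=\Lambda_{\theta_k+\delta}$.

On $b=b_{k+1}$, the zeros of $C$ are $a_k$ and, if it is finite, $a_{k+1}$. So $L(A_{k+1})=0$, or $L$ does not depend on $a$ if $a_{k+1}=\infty$. In both cases $\theta_k+\delta=\theta_{k+1}$, that is, $\delta=\pi_k$ and $L=L_{k+1}$.

On $L_{k+1}=0$ we have $P=\pi_kC$. The factors $L_k$ and $b-b_{k+1}$ account for $B$ and, if it is finite, $A_{k+1}$. So $a-c$ vanishes at $A'_{k+1}$, and $c=c_{k+1}$. ∎

## 4 Sums of geometric terms and signs of minors

Our main result is the following.

**Theorem 10.** *For an orthogonally reflected walk satisfying Assumption 1, the following are equivalent:*

1. *$m$ is a sum of geometric terms;*
2. *$m$ is reverse regular;*
3. *the walk is terminating or northeast-free.*

Section 4.1 shows that 1 and 3 are equivalent. Sections 4.2 and 4.3 deduce 2 from 3, and Sections 4.4 and 4.5 deduce 3 from 2.

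### 4.1 The signed series

**Theorem 11.** *Let $R$ be orthogonally reflected. Then $m$ is a sum of geometric terms if and only if $R$ is terminating or northeast-free, in which case*

$$m(i,j)=\sum_{k\in I}(1-\rho_k)\rho_k^i\Big[(1-\sigma_{k+1})\sigma_{k+1}^j-(1-\sigma_k)\sigma_k^j\Big]. \tag{6}$$

*Proof.* Let $R$ be terminating or northeast-free, and put

$$F(i,j)=\sum_{k\in I\cup\{-1\}}\rho_k^i(\sigma_{k+1}^j-\sigma_k^j).$$

This vanishes for $j=0$ and, by telescoping, for $i=0$. Each summand satisfies the recurrence of Lemma 4. The mixed difference of $F$ is the right side of (6). It is summable by Lemma 5, and it has total mass one because $\sigma_0=1$. So (6) holds. With the brackets expanded, the series still converges absolutely for $(i,j)\ne(0,0)$.

Conversely, let (1) hold and let $R$ not be northeast-free. As in [1], we use that a finite signed measure with compact support is determined by its moments. The interior balance equations give $\sum_\Gamma\alpha\,Q(\rho,\sigma)\rho^i\sigma^j=0$ for all large $i,j$. Hence $\Gamma\subset Q^+$.

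Write $\iota_1(\rho,\sigma)=(\rho,\tilde\sigma)$. Vieta's formula for $\sigma+\tilde\sigma$ gives

$$\sum_s\rho^{1-s}(h_s+\sigma p_{s,-1})-\rho=(1-\tilde\sigma)\sum_sp_{s,-1}\rho^{1-s}.$$

The balance equations far out on the horizontal axis therefore give $\sum_\sigma\alpha(\rho,\sigma)(1-\tilde\sigma)=0$ for each $\rho$. So for $P\in\Gamma$, either $\iota_1P\in\Gamma\setminus\{P\}$ or $\iota_1P=A_0$. Likewise, either $\iota_2P\in\Gamma\setminus\{P\}$ or $\iota_2P=A_{-1}$.

Join each $P\in\Gamma$ to $\iota_1P$ and $\iota_2P$. In the resulting graph the points of $\Gamma$ have degree two, and $A_0$ and $A_{-1}$ have degree at most one. By Lemma 5(a), the component of a point of $\Gamma$ is a finite path. It must be $A_0,\iota_1A_0,A_1,\dots,A_n=A_{-1}$, so $R$ is terminating. ∎

### 4.2 A representation with positive weights

For $e\ge0$ and $-1\le e'\le e$, let

$$\phi_{e,e'}(x)=\frac{1-e'(x-1)}{1-e(x-1)}=\frac{1+e'}{1+e}+\frac{e-e'}{(1+e)^2}\sum_{i\ge1}\Big(\frac e{1+e}\Big)^{i-1}x^i.$$

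This is the generating function of a zero-modified geometric law with mean $e-e'$. For $e'=0$ the law is geometric.

**Theorem 12.** *Let $R$ be orthogonally reflected, and terminating or northeast-free. Then*

$$G(x,y)=\sum_{k\in I}\pi_k\,f_k(x)\,g_k(y), \tag{7}$$

*where*

$$f_k=\phi_{a_k,0}\prod_{r\succ k}\phi_{a_r,c_{r+1}},\qquad g_k=\phi_{b_{k+1},0}\prod_{r\prec k}\phi_{b_{r+1},d_r}.$$

In words, choose one of the positive terms $\rho_k^i\sigma_{k+1}^j$ of (6), with probability $\pi_k$, and draw a pair from that product-geometric law. Each later index then adds an independent amount to the first coordinate, and each earlier index adds one to the second.

*Proof.* By Lemmas 7 and 8, every factor is a probability generating function. By Lemmas 5 and 8 the means are summable. So the right side of (7) is a probability generating function.

Take $|x|,|y|<1$ and substitute $a=1/(x-1)$, $b=1/(y-1)$. Then

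$$\frac{K(x,y)}{(1-x)(1-y)}=\frac{C(a,b)}{ab},\qquad\phi_{a_k,0}(x)\,\phi_{b_{k+1},0}(y)=\frac{ab}{(a-a_k)(b-b_{k+1})}.$$

The remaining factors become

$$\xi_r=\frac{a-c_{r+1}}{a-a_r},\qquad\eta_r=\frac{b-d_r}{b-b_{r+1}}.$$

By (4),

$$\frac C{ab}\,\pi_kf_kg_k=L_k\prod_{r\succeq k}\xi_r\prod_{r\prec k}\eta_r-L_{k+1}\prod_{r\succ k}\xi_r\prod_{r\preceq k}\eta_r .$$

The sum over $k\in I$ telescopes to

$$\Lambda_0\prod_{r\in I}\xi_r-\Lambda_1\prod_{r\in I}\eta_r .$$

In the northeast-free case, the sums over $k\ge0$ and over $k\le-2$ each leave the limit term $\Lambda_{\theta((0,0))}\prod_{r\le-2}\xi_r\prod_{r\ge0}\eta_r$. These have opposite signs and cancel.

Since $\Lambda_0$ depends only on $a$ and $\Lambda_1$ only on $b$, we have verified (2). Lemma 4 completes the proof. ∎

### 4.3 Signs of the minors

A matrix is *totally non-negative* if all its minors are non-negative. The first step of the next proof is a case of the Karlin–Proschan theorem on convolutions [12].

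**Lemma 13.** *Let $\hat e\ge0$ and $-1\le e_r'\le\hat e\le e_r$ for $r=0,1,\dots$. The matrix with $(k,i)$ entry*

$$[x^i]\ \phi_{e_k,0}(x)\prod_{r<k}\phi_{e_r,e_r'}(x)$$

*is totally non-negative.*

*Proof.* For $\kappa_r,\lambda_r,\mu_r\ge0$, consider first the entries

$$[z^i]\ \frac{\prod_{r<k}(\kappa_r+\lambda_rz)}{\prod_{r\le k}(1-\mu_rz)}. \tag{8}$$

On $\mathbb N_0^2$, draw edges from $(r,h)$ to $(r+1,h)$, $(r+1,h-1)$ and $(r,h-1)$, with weights $\kappa_r$, $\lambda_r$ and $\mu_r$. Then (8) is the total weight of the paths from $(0,i)$ to $(k,0)$. The graph is planar and acyclic, and disjoint paths join sources to sinks in increasing order. By Lindström's lemma [13], each minor is a sum of weights of disjoint path families, so it is non-negative.

Now put $\hat\rho=\hat e/(1+\hat e)$ and $z=x/(1-\hat\rho x)$. For every $e$,

$$1-e(x-1)=(1-\hat\rho x)\Big(1+e+\frac{\hat e-e}{1+\hat e}\,z\Big).$$

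So, up to a positive constant, the function in the lemma is $(1-\hat\rho x)^{-1}$ times a function of $z$ as in (8). Our matrix is therefore, up to positive row factors, the product of a matrix (8) and the matrix with $(l,i)$ entry $[x^i]\,x^l(1-\hat\rho x)^{-l-1}$. The latter is also of form (8). The Cauchy–Binet formula finishes the proof. ∎

**Theorem 14.** *If $R$ is orthogonally reflected, and terminating or northeast-free, then $m$ is reverse regular.*

*Proof.* Let $I$ be finite. By Lemma 13, the matrix $[y^j]g_k$ is totally non-negative. So is $[x^i]f_k$ once the order of $I$ is reversed. Reversal multiplies an $l\times l$ minor by $(-1)^{l(l-1)/2}$. Since $\pi_k>0$, the claim follows from (7) and the Cauchy–Binet formula.

If $I$ is infinite, restrict the sum and the products in (7) to indices of modulus at most $N$. The same argument applies, and the coefficients converge as $N\to\infty$. ∎

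### 4.4 Decay of reverse regular matrices

For the converse we show that, up to finite rank, the decay of a reverse regular matrix along rows and columns controls its decay in every direction. Let $\mathcal O_r$ be the space of sequences that are $O(r^{-i})$.

**Lemma 15.** *Let $D$ be reverse regular. Suppose that its columns $D(\cdot,j)$ span a finite-dimensional space modulo $\mathcal O_{r_1}$, and that its rows span a finite-dimensional space modulo $\mathcal O_{r_2}$. Then $D$ is the sum of a matrix of finite rank and a matrix that is $O(r_1^{-i}r_2^{-j})$.*

*Proof.* Suppose some column is not in $\mathcal O_{r_1}$, and let $e=D(\cdot,j_0)$ be the first such column. Its support $J$ is infinite. For $j>j_0$ and $i<i'$ we have

$$e(i)D(i',j)\le D(i,j)e(i').$$

So $D(i,j)/e(i)$ decreases along $J$ to a limit $\lambda_j\ge0$, and $D(i,j)=0$ for $i\notin J$ with $i>\min J$. Put

$$D'(i,j)=D(i,j)-\lambda_je(i)\quad(j>j_0),\qquad D'(i,j)=0\quad(j\le j_0).$$

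We claim that $D'$ is reverse regular. Take $l$ rows $i_p$ and $l$ columns $j_q>j_0$. Adjoin the first column $j_0$ and a last row $N\in J$. The resulting minor of $D$ equals

$$(-1)^le(N)\det\Big[D(i_p,j_q)-e(i_p)\frac{D(N,j_q)}{e(N)}\Big]_{p,q=1}^l .$$

Letting $N\to\infty$ proves the claim, since $l(l+1)/2-l=l(l-1)/2$. In particular $0\le D'\le D$. Also, $D-D'$ has finite rank.

The columns of $D'$ lie in the column span of $D$, and each is at most $\varepsilon e(i)$ for large $i$, for every $\varepsilon>0$. If $e$ were in their span modulo $\mathcal O_{r_1}$, we would get $e(i)\le e(i)/2+O(r_1^{-i})$, which is false. So the dimension of the column span modulo $\mathcal O_{r_1}$ has dropped. That of the row span modulo $\mathcal O_{r_2}$ is still finite.

After finitely many steps all columns are in $\mathcal O_{r_1}$. Now treat the rows in the same way. Entries only decrease, so the columns stay in $\mathcal O_{r_1}$. We reach a reverse regular matrix $E$, with $D-E$ of finite rank, whose columns are in $\mathcal O_{r_1}$ and whose rows are in $\mathcal O_{r_2}$.

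If $E\ne0$, choose $E(i_1,j_1)>0$. For $i\ge i_1$ and $j\ge j_1$,

$$0\le E(i,j)\le \frac{E(i,j_1)E(i_1,j)}{E(i_1,j_1)}=O(r_1^{-i}r_2^{-j}).$$

The finitely many remaining rows and columns satisfy the bound individually. ∎

### 4.5 Constraints on random walks

In this subsection $R$ is not northeast-free, and $h_s,v_t$ are arbitrary unless stated otherwise. We view $Q^+$ in the coordinates $(x,y)=(1/\rho,1/\sigma)$, where it is an oval of the curve $K=0$. Let $[x_-,x_+]\times[y_-,y_+]$ be its bounding box, which has $(1,1)$ in its interior.

For $|x|,|y|\le1$ the balance equations read

$$K(x,y)G(x,y)=W(x,y):=H_1(x,y)G(x,0)+H_2(x,y)G(0,y)+H_0(x,y). \tag{9}$$

Here $H_1=\sum_sx^{s+1}\big(p_{s,-1}+(p_{s,0}-h_s)y\big)$, the polynomial $H_2$ is its vertical counterpart, and $H_0$ is a polynomial. Since $H_1\neq0$ has degree at most one in $y$ and $K$ is irreducible, $H_1$ has finitely many zeros on the curve. So has $H_2$.

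For $r\in(x_-,x_+)$ let $Y(r)<Y_+(r)$ be the zeros of $K(r,\cdot)$. If $|x|=r$ and $Y(r)<|y|<Y_+(r)$, then $|\Phi(x,y)|<1$. By Rouché's theorem, $K(x,\cdot)$ has exactly one zero $Y(x)$ in $|y|<Y_+(r)$. It is analytic in $x_-<|x|<x_+$ and satisfies $|Y(x)|\le Y(|x|)$. Moreover, $\log Y(r)$ is convex in $\log r$, with $Y(1)=1$ and $Y'(1)=-M_x/M_y<0$. Define $X(y)$ symmetrically.

The next lemma is a form of the continuation argument of [10].

**Lemma 16.** *The functions $G(x,0)$ and $G(0,y)$ are meromorphic in $|x|<x_+$ and $|y|<y_+$. For $1<r<x_+$ there is a polynomial $q_1$, with its zeros in $1\le|x|\le r$, such that $q_1(x)\sum_im(i,j)x^i$ is analytic near $|x|\le r$ for every $j$. The symmetric statement holds in $y$.*

*Proof.* For $|x|=1$, (9) gives

$$H_1(x,Y(x))\,G(x,0)=-H_2(x,Y(x))\,G(0,Y(x))-H_0(x,Y(x)). \tag{10}$$

The left side is analytic just inside the unit circle and the right side just outside. Both are continuous up to the circle. By Morera's theorem, $G(x,0)$ is meromorphic in a larger disc, and likewise $G(0,y)$.

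Let $R_1\in(1,x_+]$ and $R_2\in(1,y_+]$ be the largest radii of meromorphy in these ranges. If $r\le x_+$ and $Y<R_2$ on $[1,r)$, then (10) shows that $R_1\ge r$.

Suppose $R_1<x_+$. By convexity, $Y(R_1)\ge R_2>1$. At $(R_1,Y(R_1))$ we have $\partial_y\Phi<0$. By strict convexity, $\Phi$ is increasing there along the logarithmic segment from $(1,1)$. Hence $\partial_x\Phi>0$, which means $X(Y(R_1))<R_1$. By convexity, $X<R_1$ on $[1,Y(R_1)+\varepsilon)$ for some $\varepsilon>0$. This gives $R_2>Y(R_1)$, a contradiction. So $R_1=x_+$, and likewise $R_2=y_+$. Equation (10) now holds throughout $x_-<|x|<x_+$.

Let $q_1$ cancel the poles of $G(x,0)$ in $|x|\le r$. For small $\varepsilon$, consider the domain $x_-<|x|<r+\varepsilon$, $|y|<y_-$. There $K$ equals $y-Y(x)$ times a non-vanishing analytic function, while $q_1W$ is analytic and vanishes where $y=Y(x)$. So $q_1G=q_1W/K$ continues analytically to this domain. Take the coefficient of $y^j$. ∎

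Equation (10) and its counterpart say that $W$ vanishes on the lower and left sides of the oval. Reverse regularity gives the remaining arc.

**Lemma 17.** *If $m$ is reverse regular, then $W$ vanishes identically on the complex curve $K=0$ near every point of $Q^+$ with $x<x_+$ and $y<y_+$.*

*Proof.* Fix $1<r_1<x_+$ and $1<r_2<y_+$, with polynomials $q_1,q_2$ from Lemma 16. Modulo $\mathcal O_{r_1}$, the columns of $m$ lie in the span of the coefficient sequences of $x^l/q_1(x)$, $l<\deg q_1$. The rows behave likewise. So Lemma 15 applies to $m$.

Multiplication by polynomials preserves its conclusion. Thus the coefficient matrix of $q_1(x)q_2(y)G(x,y)$ is $Z+O(r_1^{-i}r_2^{-j})$ with $Z$ of finite rank. By Lemma 16, the columns of $Z$ are in $\mathcal O_{r_1}$ and its rows are in $\mathcal O_{r_2}$. A matrix of finite rank is a finite linear combination of products of its own columns and rows. So $Z=O(r_1^{-i}r_2^{-j})$ as well.

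Hence $q_1q_2G$ is analytic in the whole bidisc $|x|<r_1$, $|y|<r_2$, and $q_1q_2W=K\cdot q_1q_2G$ vanishes on the curve there. Let $r_1\to x_+$ and $r_2\to y_+$. ∎

Lemma 17 omits only the rightmost point and the top point of the oval. They are distinct, because the oval is smooth.

**Theorem 18.** *If $R$ is orthogonally reflected and not northeast-free, and $m$ is reverse regular, then $R$ is terminating.*

*Proof.* By Lemma 4, $W=(1-x)(1-y)(w_1(x)+w_2(y))$. Up to an additive constant, $w_1(x)=K(x,0)G(x,0)/(1-x)$. So $w_1$ is meromorphic in $|x|<x_+$, is analytic in $|x|<1$, and has a simple pole at $1$. The analogous statements hold for $w_2$.

By Lemma 17, $w_1(x)$ and $-w_2(y)$ glue to one meromorphic function $\psi$ on a neighbourhood of all of $Q^+$ in the complex curve. It is invariant under $\iota_1$ and $\iota_2$, which are holomorphic there. Since $x$ is a local coordinate at $(1,1)$, the function $\psi$ has a simple pole at $(1,1)$. It therefore has a simple pole at every $A_k$.

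There are no poles where $\rho>1$ or $\sigma>1$. By Lemma 5(a), $A_n$ is thus $A_{-1}$ or $(1,1)$. Suppose $A_n=(1,1)=\iota_2A_0$. Since $\iota_2T=T^{-1}\iota_2$, we get $\iota_2A_k=A_{n-k}$ and $\iota_1A_k=A_{n-k-1}$. So $A_{\lfloor n/2\rfloor}$ is fixed by one of the involutions. An invariant function has even order at such a point, a contradiction. Hence $A_n=A_{-1}$. ∎

Theorems 11, 14 and 18 prove Theorem 10. For general boundary transitions we use the following known result.

**Theorem 19 ([10], Lemma 2.3.10 and Sections 3.1–3.2).** *Under Assumptions 1 and 2, if $R$ is not northeast-free, the compactified curve $K=0$ is a complex torus. The function $G(x,0)$, defined on its part $\{|x|<1\}$, continues to a meromorphic function on the universal cover $\mathbb C$. The lattice vector of the loop $\{(x,Y(x)):|x|=1\}$ is a period of this function. The symmetric statement holds for $G(0,y)$.*

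**Theorem 20.** *Let $R$ satisfy Assumptions 1 and 2, with arbitrary $h_s,v_t$, and let $m$ be reverse regular. Then $R$ is northeast-free, or*

$$G(x,y)=\frac{q(x,y)}{q_1(x)q_2(y)}$$

*for polynomials $q,q_1,q_2$. In the second case $m$ has finite rank.*

*Proof.* Let $R$ not be northeast-free. Along $Q^+$ the function $G(x,0)$ is meromorphic wherever $x<x_+$. Near the rightmost point, $-(H_2G(0,y)+H_0)/H_1$ is meromorphic on the curve. By Lemma 17 it agrees with $G(x,0)$ on both sides of that point. So continuation once around $Q^+$ returns $G(x,0)$ to itself.

The oval meets the loop of Theorem 19 exactly once, transversally, at $(1,1)$. The two loops therefore generate the lattice, and $G(x,0)$ is meromorphic on the torus. It is invariant under $\iota_1$, so it is rational in $x$. Likewise $G(0,y)$ is rational.

Let $q_1,q_2$ be their denominators. The polynomial $q_1q_2W$ vanishes on the irreducible curve $K=0$, so it is divisible by $K$. Now use (9). ∎

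## 5 Examples

### 5.1 The $2\times2$ switch

In the switch of [5], at most two jobs arrive in each time unit, and each of two servers removes one job if it can. The numbers $(Z_1,Z_2)$ of waiting jobs form an orthogonally reflected northeast-free walk. Theorems 12 and 14 apply to every stable switch with positive arrival and routing probabilities.

In equilibrium, the law of $Z_2$ given $Z_1=i$ therefore decreases in $i$ in the likelihood ratio order. More generally, by the variation diminishing property [11, Chapter 5], for any bounded $\varphi$ the function $i\mapsto\mathbb E[\varphi(Z_2)\mid Z_1=i]$ has at most as many sign changes as $\varphi$.

For a concrete case, take arrival probabilities $2/3$ and routing probabilities $1/2$. Then $K=(1+x+y)^2/9-xy$, and we may take $B=(-5/6,-5/6)$. The recurrence $u_{l+1}=7u_l-u_{l-1}-2$ has the solutions

$$(u_l)_{l\ge0}=(1,4,25,169,\dots),\qquad(u_l')_{l\ge0}=-\tfrac15(1,16,121,841,\dots).$$

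In the coordinates $(x,y)$ we have $A_k=(u_{2k+1},u_{2k})$ and $A_k'=(u'_{2k},u'_{2k+1})$ for $k\ge0$. The points with index $-1-k$ are their mirror images. The weights are $\pi_0=\pi_{-2}=47/96$ and $\pi_1=\pi_{-3}\approx0.0102$. All other components of (7) together have mass below $0.0005$.

### 5.2 A walk without orthogonal reflection

Take

$$(p_{1,-1},\,p_{-1,1},\,p_{-1,-1},\,h_1,\,h_{-1},\,v_1,\,v_{-1})=\tfrac1{200}(4,4,8,1,164,4,8),$$

and put the remaining probability on self-loops. Substitution in the balance equations shows that $m$ is proportional to

$$781\cdot11^{-i}3^{-j}-705\cdot11^{-i}41^{-j}+\tfrac{39292}{51}\cdot153^{-i}41^{-j}.$$

Assumptions 1 and 2 hold. The $2\times2$ matrix of coefficients is triangular with positive diagonal. By the Cauchy–Binet formula, every $2\times2$ minor of $m$ is strictly positive. So the condition on the boundary cannot be dropped from Theorem 10.

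## 6 Conclusion

For non-singular ergodic walks with orthogonal reflection, being a sum of geometric terms is a dependence property of the invariant measure, namely reverse regularity of all orders (Theorem 10). The signed series can then be replaced by a positive mixture, in which a random index decides how many independent summands each coordinate receives (Theorem 12). For other boundary transitions satisfying our assumptions, reverse regularity still implies that the walk is northeast-free or has a rational generating function (Theorem 20).

Two questions remain open. We have not determined which other boundary transitions give a reverse regular measure. Nor have we determined, for an orthogonally reflected walk that is neither terminating nor northeast-free, the smallest order at which a minor has the wrong sign.
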